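\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator{\Fix}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Approximate fixed points of vicinal mappings]
{The optimal number of evaluations for approximate fixed points
of vicinal mappings in geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $T$ be a vicinal mapping of an admissible $\CAT(1)$ space into itself.
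We give a procedure which, starting from any point $x$, finds a point $z$
with $d(z,Tz)\le\varepsilon$ after
$O\bigl(1/\varepsilon+\log\log(16/\cos d(x,Tx))\bigr)$ evaluations of $T$.
The implied constant is absolute, and $T$ need not be continuous or have a
fixed point. We also show that, in the worst case over all such spaces and
mappings, every deterministic method needs this many evaluations up to a
constant factor, for $0<\varepsilon<1/2$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we determine how many values of a vicinal mapping must be
computed in order to find a point which it almost fixes. We first construct a
procedure which works in every admissible $\CAT(1)$ space, that is, every
$\CAT(1)$ space whose distances are all less than $\pi/2$. We then show that no
deterministic method has a better worst case, apart from a constant factor.

Vicinal mappings were introduced by Kohsaka~\cite{K1}. A mapping $T$ of an
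admissible $\CAT(1)$ space $X$ into itself is vicinal if
\begin{align}\label{eq:vicinal}
\begin{split}
 &\bigl(C_x^2(1+C_y^2)+C_y^2(1+C_x^2)\bigr)\cos d(Tx,Ty)\\
 &\quad\ge C_x^2(1+C_y^2)\cos d(Tx,y)+C_y^2(1+C_x^2)\cos d(Ty,x)
\end{split}
\end{align}
for all $x,y\in X$, where $C_z=\cos d(Tz,z)$. It is firmly vicinal if this
remains true after the two summands in the first line are multiplied by $C_y$
and $C_x$, respectively. The resolvents of convex functions defined by Kimura
and Kohsaka~\cite{KK1} are firmly vicinal. If $X$ is complete and $T$ is firmly
vicinal and has a fixed point, then the iterates of $T$ are $\Delta$-convergent
to a fixed point~\cite[Theorem~4.5]{K1}. The quantitative part of the proof is
the inequality
\begin{align}\label{eq:firm-fixed}
 \cos d(Tz,z)\cos d(Tz,p)\ge\cos d(z,p)
\end{align}
for $z\in X$ and fixed points $p$; see~\cite[Lemma~3.2]{K1}. It shows that the
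iterates of $x$ reach a point $z$ with $d(z,Tz)\le\varepsilon$ within
$1+2\varepsilon^{-2}\log(1/\cos d(x,p))$ steps. This bound is quadratic in
$1/\varepsilon$, requires firmness and a fixed point, and blows up as $d(x,p)$
tends to $\pi/2$.

For nonexpansive mappings, the iteration of Halpern~\cite{H} is known to need
only $O(1/\varepsilon)$ steps. This was shown by Sabach and Shtern~\cite{SS} in
normed spaces and by Lieder~\cite{L}, with the best constant, in Hilbert spaces,
where no deterministic method is faster~\cite{D,PR}. See~\cite{CKL} for linear
rates in a class of geodesic spaces containing the $\CAT(0)$ spaces, \cite{LN}
for rates in $\CAT(\kappa)$ spaces with $\kappa>0$, and~\cite{BCL} for Lipschitz
mappings. These estimates rest on a Lipschitz condition, whereas a vicinal
mapping may be discontinuous. For resolvents, Kimura and
Kohsaka~\cite[Theorem~1.2]{KK2} obtained a rate of order $1/n$ for the values of
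the underlying convex function, but a general vicinal mapping comes with no
such function.

We show that the fast rate is nevertheless available for every vicinal mapping.
Set
\begin{align}\label{eq:R-Lambda}
 R(x)=\min\bigl\{1,\dist(x,\Fix(T))\bigr\}
 \quad\text{and}\quad
 \Lambda(x)=\log\log\frac{16}{C_x},
\end{align}
where $\Fix(T)$ is the fixed point set and $R(x)=1$ if it is empty. Our
procedure finds a point $z$ with $d(z,Tz)\le\varepsilon$ after at most
\begin{align}\label{eq:main}
 K\left(\frac{R(x)}{\varepsilon}+\Lambda(x)\right)
\end{align}
evaluations of $T$, where $K$ is an absolute constant. In particular, the
coefficient of $1/\varepsilon$ stays bounded when the fixed points recede to
distance $\pi/2$ or do not exist. For deterministic methods, the first term
in~\eqref{eq:main} is needed even for resolvents on finite trees. The second is
needed for vicinal mappings on convex subsets of a nonseparable Hilbert sphere;
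it comes from the particular weights in~\eqref{eq:vicinal}. We also show that
the inequality~\eqref{eq:firm-fixed} alone allows no deterministic method to
improve on the order $\varepsilon^{-2}$.

Several ingredients come from earlier work. The weights and weighted sums of
cosines which we use appear in the proof of~\cite[Theorem~4.1]{K1}. Halpern's
iteration was applied to averages of nonspreading mappings by Osilike and
Isiogugu~\cite{OI}, who proved strong convergence in Hilbert spaces. Comparing
all pairs of iterates, rather than consecutive ones, goes back to
Suzuki~\cite{S}; see also~\cite[Lemmas~2.5 and~4.6]{K2}. Restarts of Halpern's
iteration are used in~\cite{D}, and the Euclidean cone is applied to a fixed
point problem in~\cite{U}. The lower bounds follow the resisting oracle method
of Nemirovsky and Yudin~\cite{NY}.

The remaining sections are arranged as follows. Section~\ref{sec:pre} fixes the
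notation. In Section~\ref{sec:cat0}, we estimate an anchored iteration for
weighted nonspreading mappings with a fixed point in $\CAT(0)$ spaces; see
Theorem~\ref{thm:cat0}. In Section~\ref{sec:main}, we apply this estimate in the
cone over $X$, remove the dependence on a fixed point by a restart, and
prove~\eqref{eq:main}; see Theorem~\ref{thm:main}. Section~\ref{sec:lower}
contains the lower bounds, and Section~\ref{sec:kappa} treats $\CAT(\kappa)$
spaces with $\kappa>0$.

\section{Preliminaries}\label{sec:pre}

We write $\N$ for the set of positive integers. The letter $K$ stands for a
positive absolute constant which may change from line to line, while $K_0$,
$K_1$, $L$, and $\eta$ are fixed absolute constants. We do not try to optimize
them. Spaces are nonempty and are not assumed to be complete. We refer
to~\cite{BH} for the geometry of $\CAT(\kappa)$ spaces.

We denote by $\alpha x\oplus(1-\alpha)y$ the point of the geodesic segment
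$[x,y]$ whose distance from $x$ is $1-\alpha$ times the length of the segment.
In a $\CAT(0)$ space $(Z,\rho)$, closed balls are convex and
\begin{align}\label{eq:CN}
 \rho\bigl(\alpha x\oplus(1-\alpha)y,z\bigr)^2
 \le\alpha\rho(x,z)^2+(1-\alpha)\rho(y,z)^2-\alpha(1-\alpha)\rho(x,y)^2
\end{align}
for all $x,y,z\in Z$ and $\alpha\in[0,1]$.

Let $X$ be an admissible $\CAT(1)$ space. We put
\begin{align*}
 \ip{x}{y}=\cos d(x,y)\in(0,1]
\end{align*}
for $x,y\in X$. On the unit sphere of a Hilbert space with its angular metric,
this is the inner product. Given $x,y\in X$, identify $[x,y]$ with an arc of
length $d(x,y)$ of the unit circle in $\R^2$. If $s>0$ and $t\ge0$, then the
vector $sx+ty$ equals $rw$ for a unique $r>0$ and a unique $w\in[x,y]$. We
express this by writing $rw=sx+ty$. Then
\begin{align}\label{eq:sum}
 r^2=s^2+t^2+2st\ip{x}{y}
 \quad\text{and}\quad
 r\ip{w}{z}\ge s\ip{x}{z}+t\ip{y}{z}
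\end{align}
for all $z\in X$. Indeed, the second relation is an equality for a comparison
triangle in the unit sphere of $\R^3$, and $d(w,z)$ does not exceed the
corresponding distance there. Since $r\le s+t$, it follows that closed balls
in $X$ are convex.

The Euclidean cone over $X$ is the set $[0,\infty)\times X$, with $\{0\}\times X$
collapsed to a vertex, equipped with the metric given by
\begin{align*}
 \rho\bigl((s,x),(t,y)\bigr)^2=s^2+t^2-2st\ip{x}{y}.
\end{align*}
By Berestovskii's theorem~\cite[Theorem~II.3.14]{BH}, the cone over a $\CAT(1)$
space is a $\CAT(0)$ space. The cone over $[x,y]$ is a convex planar sector.
Thus, if $s,t>0$, $0<\alpha<1$, and $rw=\alpha sx+(1-\alpha)ty$, then
\begin{align}\label{eq:cone-sum}
 \alpha(s,x)\oplus(1-\alpha)(t,y)=(r,w).
\end{align}

For a mapping $T$ of $X$ into itself and $x,z\in X$, we set
\begin{align*}
 D(x)=d(x,Tx),\quad b(x)=\frac{2C_x^2}{1+C_x^2},
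 \quad\text{and}\quad \psi_x(z)=\ip{Tx}{z}-\ip{x}{z}.
\end{align*}
Note that $C_x^2\le b(x)\le\min\{1,2C_x^2\}$,
$\abs{\psi_x(z)}\le\min\{1,D(x)\}$, and $\Lambda(x)>1$.
Dividing~\eqref{eq:vicinal} by $(1+C_x^2)(1+C_y^2)/2$, we see that $T$ is
vicinal if and only if
\begin{align}\label{eq:psi}
 b(y)\psi_x(Ty)+b(x)\psi_y(Tx)\ge0
\end{align}
for all $x,y\in X$. In this case $\psi_x(p)\ge0$, that is,
$d(Tx,p)\le d(x,p)$, for all $x\in X$ and $p\in\Fix(T)$. Conversely, a
retraction onto $\Fix(T)$ with this property satisfies~\eqref{eq:psi}. For
example, the discontinuous mapping of $[0,1]$ given by $Tx=\min\{x,1/4\}$ for
$x<1$ and $T1=1/8$ is vicinal.

We need the following known result only for the lower bounds.

\begin{lemma}[{\cite[Theorems~4.2 and~4.6]{KK1}, \cite[Lemmas~3.1 and~3.2]{K1}}]
\label{lem:resolvent}
Let $X$ be an admissible complete $\CAT(1)$ space and
$f\colon X\to(-\infty,\infty]$ a proper lower semicontinuous convex function.
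Then
\begin{align*}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}
\end{align*}
defines a firmly vicinal mapping whose fixed points are the minimizers of $f$.
This mapping is vicinal and satisfies~\eqref{eq:firm-fixed}. In particular,
these conclusions hold for the metric projection $P_Y$ onto a nonempty closed
convex subset $Y$ of $X$.
\end{lemma}

\section{Weighted nonspreading mappings in $\CAT(0)$ spaces}\label{sec:cat0}

In this section, we prove the estimate on which our procedure is based.

Let $(Z,\rho)$ be a $\CAT(0)$ space and $b$ any function of $Z$ into $(0,1]$. We
call a mapping $S$ of $Z$ into itself $b$-nonspreading if
\begin{align}\label{eq:b-nonsp}
 \bigl(b(x)+b(y)\bigr)\rho(Sx,Sy)^2\le b(x)\rho(Sx,y)^2+b(y)\rho(Sy,x)^2
\end{align}
for all $x,y\in Z$. For constant $b$, these are the metrically nonspreading
mappings of~\cite{K2}, which in Hilbert spaces are the nonspreading mappings of
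Kohsaka and Takahashi~\cite{KT}. Given $a\in Z$, let $x_1=a$, $\tau_1=1$, and
\begin{align}\label{eq:scheme}
\begin{split}
 &b_j=b(x_j),\quad \tau_{j+1}=\tau_j+b_j,\quad
 y_j=\tfrac12x_j\oplus\tfrac12Sx_j,\\
 &x_{j+1}=\frac{\tau_j^2}{\tau_{j+1}^2}\,y_j\oplus
 \Bigl(1-\frac{\tau_j^2}{\tau_{j+1}^2}\Bigr)a
\end{split}
\end{align}
for $j\in\N$. The number $\tau_j$ serves as a clock.

\begin{theorem}\label{thm:cat0}
There exists an absolute constant $K_0\ge1$ with the following property. Let
$Z$ be a $\CAT(0)$ space, $S$ a $b$-nonspreading mapping of $Z$ into itself,
$p\in\Fix(S)$, and $\{x_j\}$ the sequence given by~\eqref{eq:scheme}. If
$\tau_{n+1}\ge16$, then
\begin{align*}
 \min_{1\le j\le n}\rho(x_j,Sx_j)\le\frac{K_0\,\rho(a,p)}{\tau_{n+1}}.
\end{align*}
\end{theorem}

\begin{proof}
Set $R=\rho(a,p)$, $\tau=\tau_{n+1}$, $m=\sqrt\tau\ge4$, and $u_j=Sx_j$. It is
convenient to add the index $0$ by putting $\tau_0=0$, $b_0=1$, and
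$x_0=y_0=u_0=a$. Then the recursions for $\tau_{j+1}$ and $x_{j+1}$ also hold
for $j=0$, and $\sum_{j=0}^nb_j=\tau$. Unless stated otherwise, indices run
over $\{0,\dots,n\}$. Taking $y=p$ in~\eqref{eq:b-nonsp} gives
$\rho(Sx,p)\le\rho(x,p)$. Hence all the points $x_j,y_j,u_j$ lie within $R$ of
$p$, and their mutual distances are at most $2R$. Put
\begin{gather*}
 r_j=\rho(x_j,u_j),\quad H_j=\rho(a,u_j)^2,\quad
 e_j=\tfrac14\tau_j^2r_j^2-104\,b_jR^2,\\
 P_{jk}=\tau_j^2\rho(x_j,u_k)^2,\quad Q_{jk}=\tau_j^2\rho(u_j,u_k)^2,
\end{gather*}
where $j=n+1$ is also allowed in $P_{jk}$.

We first show that
\begin{align}\label{eq:one-step}
 2P_{j+1,k}+e_j\le P_{jk}+Q_{jk}+4b_j\tau_j(H_k-H_j).
\end{align}
Let $c_j=\tau_{j+1}^2-\tau_j^2=2b_j\tau_j+b_j^2$ and
$g_j=(\tau_j/\tau_{j+1})^2\rho(a,y_j)^2$. Two applications of~\eqref{eq:CN}
yield
\begin{align*}
 2P_{j+1,k}\le P_{jk}+Q_{jk}-\tfrac12\tau_j^2r_j^2+2c_j(H_k-g_j).
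\end{align*}
The last term equals
\begin{align*}
 4b_j\tau_j(H_k-H_j)+4b_j\tau_j(H_j-g_j)+2b_j^2(H_k-g_j),
\end{align*}
and $2b_j^2(H_k-g_j)\le8b_jR^2$. Since $\rho(u_j,y_j)=r_j/2$, we have
$H_j-g_j\le2Rr_j+4R^2c_j/\tau_{j+1}^2$. As $\tau_jc_j\le2\tau_{j+1}^2$, this
gives
\begin{align*}
 4b_j\tau_j(H_j-g_j)\le8b_j\tau_jRr_j+32b_jR^2
 \le\tfrac14\tau_j^2r_j^2+96b_jR^2.
\end{align*}
Thus~\eqref{eq:one-step} holds.

We next choose multipliers for these inequalities. Let
$\alpha_i=b_i/(m+3)$ and $\beta_i=b_i/m$, and define
\begin{align*}
 F_{jk}=\prod_{0\le i<\min\{j,k\}}(1+\alpha_i)
 \prod_{0\le i<\max\{j,k\}}(1-\beta_i)
\end{align*}
for $0\le j,k\le n+1$. For $j\le n+1$ and $k\le n$, put
$f_{jk}=2F_{jk}-F_{j,k+1}$. This number equals $(1+\beta_k)F_{jk}$ if $j\le k$
and $(1-\alpha_k)F_{jk}$ if $j>k$. Finally, put
\begin{align*}
 W_{jk}=f_{j+1,k}\quad\text{and}\quad V_{jk}=2f_{jk}-f_{j+1,k}.
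\end{align*}
If $j<k$, then
\begin{align}\label{eq:VW}
\begin{split}
 W_{jk}&=(1+\alpha_j)(1+\beta_k)F_{jk},\qquad
 W_{kj}=(1-\alpha_j)(1-\beta_k)F_{jk},\\
 V_{jk}&=V_{kj}=(1-\alpha_j)(1+\beta_k)F_{jk}.
\end{split}
\end{align}
The formula for $W_{kj}$ is also valid for $j=k$, and $V_{jj}>0$. Thus $V$ is
symmetric and positive, and $F_{jk}/2\le W_{jk}\le2F_{jk}$ for all $j,k$.

Set $t_{jk}=\abs{\tau_k-\tau_j}/m$. We have
\begin{align*}
 (1+\alpha_i)(1-\beta_i)=1-\frac{b_i(3+b_i)}{m(m+3)}
 \in\Bigl[1-\frac{4b_i}{\tau},\,1\Bigr].
\end{align*}
Since $e^{-2s}\le1-s\le e^{-s}$ for $0\le s\le1/2$, it follows that
\begin{align}\label{eq:F-bounds}
 e^{-8-2t_{jk}}\le F_{jk}\le e^{-t_{jk}}.
\end{align}
For fixed $j$ and each integer $i\ge0$, the numbers $b_k$ with
$i\le t_{jk}<i+1$ have sum at most $2(m+1)$. Therefore
\begin{align}\label{eq:F-sum}
 \sum_kb_kF_{jk}(t_{jk}+2)^2\le Km.
\end{align}

We now add up the inequalities~\eqref{eq:one-step}. Since $P_{0k}=0$ and
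$f_{n+1,k}P_{n+1,k}\ge0$, we have
\begin{align*}
 \sum_j2W_{jk}P_{j+1,k}\ge\sum_j2f_{jk}P_{jk}=\sum_j(V_{jk}+W_{jk})P_{jk}.
\end{align*}
Hence, multiplying~\eqref{eq:one-step} by $b_k\tau_k^2W_{jk}$ and summing, we
obtain
\begin{align}\label{eq:double}
 \sum_{j,k}b_k\tau_k^2W_{jk}e_j
 \le\sum_{j,k}b_k\tau_k^2\bigl(W_{jk}Q_{jk}-V_{jk}P_{jk}
 +4b_j\tau_jW_{jk}(H_k-H_j)\bigr).
\end{align}
By~\eqref{eq:b-nonsp},
\begin{align*}
 b_k\tau_k^2Q_{jk}+b_j\tau_j^2Q_{kj}\le b_k\tau_k^2P_{jk}+b_j\tau_j^2P_{kj};
\end{align*}
both sides vanish if $j=0$ or $k=0$. As $V$ is symmetric and positive,
\eqref{eq:double} remains true when $P_{jk}$ is replaced by $Q_{jk}$. After
this replacement, the diagonal terms on the right vanish. For $j<k$, the terms
indexed by $(j,k)$ and $(k,j)$ have the sum
\begin{align}\label{eq:pair}
\begin{split}
 &\bigl(b_k(W_{jk}-V_{jk})+b_j(W_{kj}-V_{jk})\bigr)\xi^2\\
 &\quad+4b_jb_k(\tau_kW_{jk}-\tau_jW_{kj})\,\tau_j\tau_k(H_k-H_j),
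\end{split}
\end{align}
where $\xi=\tau_j\tau_k\rho(u_j,u_k)$. By~\eqref{eq:VW}, the coefficient of
$\xi^2$ is
\begin{align*}
 2F_{jk}\bigl(b_k\alpha_j(1+\beta_k)-b_j\beta_k(1-\alpha_j)\bigr)
 =2F_{jk}\alpha_j\beta_k(b_j+b_k-3)\le-\frac{b_jb_kF_{jk}}{m^2}.
\end{align*}
Moreover, $\tau_j\tau_k\abs{H_k-H_j}\le4R\xi$ and
\begin{align*}
 0\le\frac{\tau_kW_{jk}-\tau_jW_{kj}}{F_{jk}}
 &=(\tau_k-\tau_j)(1+\alpha_j\beta_k)+(\tau_k+\tau_j)(\alpha_j+\beta_k)\\
 &\le2m(t_{jk}+2).
\end{align*}
Consequently, \eqref{eq:pair} is at most
\begin{align*}
 b_jb_kF_{jk}\Bigl(-\frac{\xi^2}{m^2}+32Rm(t_{jk}+2)\xi\Bigr)
 \le256R^2\tau^2b_jb_kF_{jk}(t_{jk}+2)^2.
\end{align*}
We insert this into~\eqref{eq:double} and move the terms $104b_jR^2$ to the
right. Using~\eqref{eq:F-sum}, $\tau_k\le\tau$, and $\sum_jb_j=\tau$, we arrive
at
\begin{align}\label{eq:dissipation}
 \sum_j\tau_j^2r_j^2\sum_kb_k\tau_k^2W_{jk}\le KR^2m\tau^3.
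\end{align}

Finally, let $J=\{j\le n:\tau_j\ge\tau/2\}$ and $j\in J$. The indices $k$ with
$\tau_j-m\le\tau_k<\tau_j$ satisfy $\tau_k\ge\tau/4$ and, by~\eqref{eq:F-bounds},
$W_{jk}\ge e^{-10}/2$. The corresponding numbers $b_k$ have sum at least $m-1$.
Thus~\eqref{eq:dissipation} implies $\sum_{j\in J}r_j^2\le KR^2/\tau$. Since
$J$ has at least $\sum_{j\in J}b_j\ge\tau/2-1$ elements and $0\notin J$, the
conclusion follows.
\end{proof}

When $b=1$, we have $\tau_j=j$, and the theorem takes the following form.

\begin{corollary}\label{cor:nonsp}
Let $S$ be a metrically nonspreading mapping of a $\CAT(0)$ space into itself
with a fixed point $p$, and let $\{x_j\}$ be given by~\eqref{eq:scheme} with
$b=1$. Then $\min_{1\le j\le n}\rho(x_j,Sx_j)\le K_0\rho(a,p)/(n+1)$ for all
$n\ge15$.
\end{corollary}

\section{Approximate fixed points of vicinal mappings}\label{sec:main}

In this section, $X$ is an admissible $\CAT(1)$ space and $T$ is a vicinal
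mapping of $X$ into itself. The functions $D$, $b$, and $\psi_x$ are those of
Section~\ref{sec:pre}.

Given $a\in X$, we define points $x_j\in X$ and numbers $s_j>0$ as follows.
Let $x_1=a$ and $s_1=\tau_1=1$. For $j\in\N$, put $d_j=D(x_j)$, $b_j=b(x_j)$,
and $\tau_{j+1}=\tau_j+b_j$, let $y_j$ be the midpoint of $[x_j,Tx_j]$, and let
\begin{align}\label{eq:spherical}
 s_{j+1}x_{j+1}=\Bigl(s_j\cos\frac{d_j}2\Bigr)y_j+c_ja.
\end{align}
We use two choices of $c_j$. If $c_j=0$ for all $j$, then $x_{j+1}=y_j$, and we
call $\{x_j\}$ the midpoint sequence from $a$. If $c_j=\tau_{j+1}^2-\tau_j^2$
for all $j$, we call it the anchored sequence from $a$. Each step requires one
evaluation of $T$. In both cases, we set
\begin{align*}
 M_n=1+\sum_{j=1}^{n-1}c_j\quad\text{and}\quad
 h_n(z)=\sum_{j=1}^{n-1}b_js_j\ip{Tx_j}{z}.
\end{align*}
Thus $M_n=1$ for the midpoint sequence, $M_n=\tau_n^2$ for the anchored
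sequence, and $s_n\le M_n$.

\begin{lemma}\label{lem:basic}
For both sequences, the following hold for all $n\in\N$ and $y,z\in X$.
\begin{enumerate}
\item[(i)] $s_n\ip{x_n}{z}\ge M_n\ip{a}{z}
 +\frac12\sum_{j=1}^{n-1}s_j\psi_{x_j}(z)$;
\item[(ii)] $h_n(Ty)-h_n(y)\ge-2s_nb(y)$;
\item[(iii)] $s_nh_n(x_n)\ge M_nh_n(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $2\cos(d_j/2)y_j=x_j+Tx_j$, two applications of~\eqref{eq:sum} give
\begin{align*}
 s_{j+1}\ip{x_{j+1}}{z}\ge s_j\ip{x_j}{z}+\tfrac12s_j\psi_{x_j}(z)+c_j\ip{a}{z}.
\end{align*}
Summing over $j<n$ proves~(i). By~\eqref{eq:psi} and~(i),
\begin{align*}
 h_n(Ty)-h_n(y)=\sum_{j<n}b_js_j\psi_y(Tx_j)
 \ge-b(y)\sum_{j<n}s_j\psi_{x_j}(Ty)\ge-2s_nb(y),
\end{align*}
which is~(ii). For~(iii), take $z=Tx_k$ in~(i), multiply by $b_ks_k$, and sum
over $k<n$. The resulting double sum
$\sum_{j,k<n}s_js_kb_k\psi_{x_j}(Tx_k)$ is nonnegative by~\eqref{eq:psi}.
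\end{proof}

The next lemma shows that the anchored sequence is fast as long as $s_j$ grows
quickly, and gives a way of verifying such growth. We put $K_1=32K_0$.

\begin{lemma}\label{lem:anchored}
For the anchored sequence from $a$, the following hold.
\begin{enumerate}
\item[(i)] Let $g=\sum_i\mu_i\ip{\,\cdot\,}{w_i}$ be a finite sum with
 $w_i\in X$, $\mu_i\ge0$, and $\sum_i\mu_i\le1$. If $\gamma\ge0$ and
 $g(Ty)-g(y)\ge-\gamma b(y)$ for all $y\in X$, then
 \begin{align*}
  s_n\ge\tau_n^2\Bigl(g(a)-\frac{\gamma\tau_n}{6}\Bigr)
 \end{align*}
 for all $n\in\N$;
\item[(ii)] if $s_j\ge\tau_j/16$ for all $j\le n$, then $n\le400\tau_n$;
\item[(iii)] if $s_j\ge\tau_j^2/16$ for all $j\le n$ and $\tau_{n+1}\ge16$, then
 \begin{align*}
  \min_{1\le j\le n}D(x_j)\le\frac{K_1R(a)}{\tau_{n+1}}.
 \end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Applying~(i) of Lemma~\ref{lem:basic} with $z=w_i$, we obtain
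\begin{align*}
 s_n\ge s_ng(x_n)\ge\tau_n^2g(a)-\frac\gamma2\sum_{j<n}b_js_j.
\end{align*}
Since $\sum_{j<n}b_js_j\le\sum_{j<n}b_j\tau_j^2\le\tau_n^3/3$, this proves~(i).

We next prove~(ii). For $j<n$, we have $c_j\le3b_j\tau_j\le48b_js_j$. Using
$t\le(1+t^2)/2$ twice, we also have
\begin{align*}
 \cos\frac{d_j}2\le\frac{3+\cos d_j}4\le\frac{7+\cos^2d_j}8\le\frac{7+b_j}8.
\end{align*}
Hence $s_{j+1}\le s_j\cos(d_j/2)+c_j\le s_j\exp(49b_j-1/8)$. Therefore
\begin{align*}
 \frac1{16}\le s_n\le\exp\Bigl(49(\tau_n-1)-\frac{n-1}8\Bigr),
\end{align*}
which implies~(ii).

To prove~(iii), let $Z$ be the Euclidean cone over $X$. Put $S(t,x)=(t,Tx)$ and
$b(t,x)=b(x)$ for $t>0$, and let $S$ fix the vertex, at which we set $b=1$. For
the points $(s,x)$ and $(t,y)$, the right side of~\eqref{eq:b-nonsp} minus the
left side equals
\begin{align*}
 2st\bigl(b(y)\psi_x(Ty)+b(x)\psi_y(Tx)\bigr).
\end{align*}
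Thus $S$ is $b$-nonspreading. By~\eqref{eq:cone-sum} and~\eqref{eq:spherical},
the points $\zeta_j=(s_j/\tau_j^2,x_j)$ form the sequence~\eqref{eq:scheme} for
$S$ starting from $(1,a)$. For $j\le n$, we have
\begin{align*}
 \rho(\zeta_j,S\zeta_j)=\frac{2s_j}{\tau_j^2}\sin\frac{d_j}2\ge\frac{d_j}{32}.
\end{align*}
The vertex is a fixed point of $S$ at distance $1$ from $(1,a)$. For each
$p\in\Fix(T)$, the point $(1,p)$ is a fixed point of $S$ at distance at most
$d(a,p)$ from $(1,a)$. Now~(iii) follows from Theorem~\ref{thm:cat0}.
\end{proof}

We fix the constants
\begin{align*}
 L=32K_1\quad\text{and}\quad\eta=2^{-13}L^{-3}.
\end{align*}
Our procedure is made of the following two routines.
\begin{itemize}
\item[(A)] Given $x\in X$, compute $x,Tx,T^2x,\dots$ until a point $a$ with
 $C_a\ge1/8$ appears. Then compute the midpoint sequence from $a$, and return
 its first term $z$ with $D(z)\le\eta$.
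\item[(B)] Given $a\in X$ with $0<D(a)\le\eta$, compute the anchored sequence
 from $a$ up to the first index $n$ with $\tau_n\ge L/D(a)$. Then start afresh
 and compute the anchored sequence from $x_n$. As soon as a point $z$ with
 $D(z)\le D(a)/2$ appears in either sequence, stop and return it.
\end{itemize}

\begin{lemma}\label{lem:A}
Routine \textup{(A)} stops after at most $K\Lambda(x)$ evaluations of $T$.
\end{lemma}

\begin{proof}
Let $v\in X$ and $w=Tv$. Then $\psi_w(Tv)=C_w-1$ and $\psi_v(Tw)\le C_w$, so
that~\eqref{eq:psi} gives
\begin{align*}
 C_v^2(1-C_w)\le b(v)(1-C_w)\le b(w)C_w\le2C_w^3.
\end{align*}
If $C_w<1/8$, it follows that $(4C_v)^2\le(4C_w)^3$. Hence, if $C_z<1/8$ for
all $z\in\{x,Tx,\dots,T^nx\}$, then
\begin{align*}
 \log2<\log\frac1{4C_{T^nx}}\le\Bigl(\frac23\Bigr)^n\log\frac1{4C_x}.
\end{align*}
Thus $a$ is found after at most $K\Lambda(x)$ evaluations.

For the midpoint sequence from $a$ and $n\ge2$, we have
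$h_n(a)\ge b(a)C_a\ge8^{-3}$ and $h_n(x_n)\le n$. By~(iii) of
Lemma~\ref{lem:basic},
\begin{align*}
 \prod_{j=1}^{n-1}\cos\frac{d_j}2=s_n\ge\frac1{512n}.
\end{align*}
If $d_j>\eta$ for all $j<n$, then the left side is at most
$\cos^{n-1}(\eta/2)$, and hence $n$ is bounded by an absolute constant. Since
$\Lambda(x)>1$, the proof is complete.
\end{proof}

When there is a fixed point $p$ close to $a$, the function
$\ip{\,\cdot\,}{p}$ can be used in~(i) of Lemma~\ref{lem:anchored}. In general,
the first sequence of~(B) produces a substitute for this function, namely a
multiple of $h_n$, which is bounded away from zero at $x_n$. This is the
purpose of the restart.

\begin{lemma}\label{lem:B}
Routine \textup{(B)} stops after at most $900L\,R(a)/D(a)$ evaluations of $T$.
\end{lemma}

\begin{proof}
Put $\delta=D(a)$. In what follows, we regard both sequences as continued
indefinitely.

Suppose first that $R(a)<1$. Then $\delta\le2R(a)$, and there exists
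$p\in\Fix(T)$ with $\ip{a}{p}\ge1/2$. By~(i) of Lemma~\ref{lem:anchored} with
$g=\ip{\,\cdot\,}{p}$ and $\gamma=0$, we have $s_j\ge\tau_j^2/2$ for all $j$.
Set $\theta=LR(a)/\delta$, so that $16\le\theta\le L/\delta$. By~(ii) of that
lemma, there is a last index $k$ with $\tau_k<\theta$, and $k\le400\theta$.
By~(iii), some $j\le k$ satisfies $D(x_j)\le K_1R(a)/\theta\le\delta/2$. Thus
the routine stops during the first sequence, within the asserted bound.

Suppose from now on that $R(a)=1$. Since $\delta\le1/2$, we have $C_a\ge7/8$
and $b(a)\ge1/2$. By~\eqref{eq:psi},
\begin{align*}
 \psi_y(Ta)\ge-\frac{b(y)}{b(a)}\psi_a(Ty)\ge-2\delta b(y)
\end{align*}
for all $y\in X$. Hence~(i) of Lemma~\ref{lem:anchored} applies with
$g=\ip{\,\cdot\,}{Ta}$ and $\gamma=2\delta$, and gives
\begin{align}\label{eq:early}
 s_j\ge\frac{\tau_j^2}2\quad\text{whenever}\quad\tau_j\le\frac1\delta.
\end{align}
By~(ii) of that lemma, there is a last such index $j_0$. Since
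$\tau_{j_0}\ge1/(2\delta)$, we have $s_{j_0}\ge1/(8\delta^2)$.

Let $n$ be any index with $1/\delta<\tau_n\le2L/\delta$, and write
$\tau=\tau_n$ and $\sigma=\max_{j\le n}s_j$. The choice of $\eta$ ensures that
\begin{align}\label{eq:sigma}
 \sigma^2\ge\frac1{64\delta^4}\ge\frac{128L^3}{\delta^3}\ge16\tau^3.
\end{align}
From $d(Tx_j,a)\le d(y_j,a)+d_j/2\le\pi$, we get
\begin{align*}
 \cos\frac{d_j}2\,\ip{y_j}{a}\le\ip{Tx_j}{a}+\sin\frac{d_j}2.
\end{align*}
With $q_j=s_j\sin(d_j/2)$, it follows from~\eqref{eq:sum}
and~\eqref{eq:spherical} that
\begin{align*}
 s_{j+1}^2&\le s_j^2-q_j^2+2c_jq_j+c_j^2+2c_js_j\ip{Tx_j}{a}\\
 &\le s_j^2+2c_j^2+2c_js_j\ip{Tx_j}{a}.
\end{align*}
For $j<n$ we have $c_j\le2\tau b_j$, and $\sum_{j=1}^{n-1}b_j=\tau-1$.
Therefore
\begin{align*}
 \sigma^2\le1+8\tau^2(\tau-1)+4\tau h_n(a)\le8\tau^3+4\tau h_n(a).
\end{align*}
Together with~\eqref{eq:sigma}, this gives $h_n(a)\ge\sigma^2/(8\tau)$.
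Then~(iii) of Lemma~\ref{lem:basic} yields $s_nh_n(x_n)\ge\tau\sigma^2/8$. Since
$s_n\le\sigma$ and $h_n(x_n)\le\sum_{j<n}b_js_j\le\tau\sigma$, we conclude that
\begin{align}\label{eq:key}
 s_n\ge\frac\sigma8\quad\text{and}\quad h_n(x_n)\ge\frac{\tau\sigma}8.
\end{align}

By~\eqref{eq:early}, \eqref{eq:sigma}, and~\eqref{eq:key}, we have
$s_j\ge\tau_j/16$ whenever $\tau_j\le2L/\delta$. By~(ii) of
Lemma~\ref{lem:anchored}, there are at most $800L/\delta$ such indices. In
particular, the first index $n$ with $\tau_n\ge L/\delta$ exists and satisfies
$n\le800L/\delta$ and $\tau_n\le2L/\delta$. We fix this $n$, with the
corresponding $\tau$ and $\sigma$.

Let $x_k'$, $s_k'$, and $\tau_k'$ belong to the anchored sequence from $x_n$.
By~(ii) of Lemma~\ref{lem:basic}, the function $g=h_n/(\tau\sigma)$ satisfies
the assumptions of~(i) of Lemma~\ref{lem:anchored} with $\gamma=2/\tau$.
By~\eqref{eq:key}, $g(x_n)\ge1/8$. Hence
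\begin{align*}
 s_k'\ge(\tau_k')^2\Bigl(\frac18-\frac{\tau_k'}{3\tau}\Bigr)
 \ge\frac{(\tau_k')^2}{16}
 \quad\text{whenever}\quad\tau_k'<\frac\tau8.
\end{align*}
Note that $\tau/8\ge16$. By~(ii) of Lemma~\ref{lem:anchored}, there is a last
index $k$ with $\tau_k'<\tau/8$, and $k\le50\tau\le100L/\delta$. By~(iii), some
$j\le k$ satisfies
\begin{align*}
 D(x_j')\le\frac{8K_1}{\tau}\le\frac{8K_1\delta}L<\frac\delta2.
\end{align*}
Thus the routine stops after at most $n+k\le900L/\delta$ evaluations.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $X$ be an admissible $\CAT(1)$ space, $T$ a vicinal mapping of $X$ into
itself, and $x\in X$. Let $a_0$ be the point returned by \textup{(A)} from $x$
and, as long as $D(a_i)>0$, let $a_{i+1}$ be the point returned by \textup{(B)}
from $a_i$. Then, for every $\varepsilon>0$, a point $a_i$ with
$d(a_i,Ta_i)\le\varepsilon$ is obtained after at most
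\begin{align*}
 K\left(\frac{R(x)}{\varepsilon}+\Lambda(x)\right)
\end{align*}
evaluations of $T$, where $R(x)\le1$ and $\Lambda(x)$ are given
by~\eqref{eq:R-Lambda} and $K$ is an absolute constant.
\end{theorem}

\begin{proof}
Every closed ball centered at a fixed point of $T$ is convex and invariant
under $T$. Both routines only apply $T$ and take points on segments, so that
$R(a_i)\le R(x)$ for all $i$. Let $i$ be the first index with
$D(a_i)\le\varepsilon$. It exists because $D(a_{l+1})\le D(a_l)/2$, and we have
$D(a_l)>2^{i-1-l}\varepsilon$ for $l<i$. By Lemmas~\ref{lem:A} and~\ref{lem:B},
the number of evaluations is at most
\begin{align*}
 K\Lambda(x)+\sum_{l=0}^{i-1}\frac{900L\,R(x)}{D(a_l)}
 \le K\Lambda(x)+\frac{1800L\,R(x)}{\varepsilon}. &\qedhere
\end{align*}
\end{proof}

\begin{remark}
The procedure uses neither $\varepsilon$ nor $R(x)$, and it need not know
whether $T$ has a fixed point. Completeness and spherical boundedness, which
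are needed for the existence theorem~\cite[Theorem~4.1]{K1}, play no role. The
theorem concerns the displacement of the returned points; it makes no
assertion about their convergence.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section, we show that both terms in Theorem~\ref{thm:main} are needed.

Let a space $X$ and a point $x\in X$ be given. By a method we mean any
deterministic rule which sets $z_1=x$ and chooses $z_{k+1}\in X$ as a function
of $Tz_1,\dots,Tz_k$. The rule may depend on $X$ and $x$ in an arbitrary way.
We require the output to be one of the points $z_k$, which costs at most one
extra evaluation. Since repeating a point gives no information and our spaces
are infinite, we may assume that the points $z_k$ are distinct. In each proof,
we choose the values $Tz_k$ one after another and then exhibit a mapping which
takes these values.

\begin{theorem}\label{thm:tree}
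Let $0<R<\pi/2$ and $N\in\N$. There exist a finite metric tree $X$ of diameter
$R$ and a point $x\in X$ with the following property. For every method, there
is a continuous convex function $f$ on $X$ with a unique minimizer $p$ such that
$d(x,p)=R$ and, for $T=R_f$,
\begin{align*}
 d(z_k,Tz_k)=\frac R{2N}\qquad(1\le k\le N).
\end{align*}
\end{theorem}

\begin{proof}
Put $\ell=R/(2N)$. Take a full binary tree of depth $N$ with root $v_0$ and
edges of length $\ell$, and attach to it a segment $[x,v_0]$ of length $R/2$.
The resulting tree $X$ is an admissible complete $\CAT(1)$ space.

The function $\varphi(t)=\tan t\sin t$ is increasing and strictly convex on
$[0,\pi/2)$. For $p\in X$, let $f_p=\varphi'(\ell)\,d(\cdot,p)$. Projecting a
point onto $[z,p]$ does not increase its distance from $z$ or from $p$. Hence
$R_{f_p}z$ is found by minimizing $\varphi(t)-\varphi'(\ell)t$ over
$[0,d(z,p)]$, and it is the point of $[z,p]$ at distance $\min\{\ell,d(z,p)\}$
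from $z$.

Given $v_{k-1}$ and $z_k$, choose a child $v_k$ of $v_{k-1}$ such that $z_k$
does not lie in the component of $X\setminus\{v_{k-1}\}$ containing $v_k$. Then
$d(z_k,v_k)\ge\ell$, and we answer with the point of $[z_k,v_k]$ at distance
$\ell$ from $z_k$. Finally, let $p=v_N$. Since $v_k\in[z_k,p]$ for all $k\le N$,
the answers are the values of $R_{f_p}$.
\end{proof}

We next turn to the iterated logarithm.

\begin{theorem}\label{thm:loglog}
For every $n\in\N$, there exist an admissible closed convex subset $X$ of a
nonseparable Hilbert sphere and a point $x\in X$ with the following property.
For every method, there is a vicinal mapping $T$ of $X$ into itself such that
$\Fix(T)$ is nonempty, $\Lambda(x)\le3n$, and
\begin{align*}
 d(z_k,Tz_k)>\frac\pi3\qquad(1\le k\le n).
\end{align*}
\end{theorem}

\begin{proof}
Set $q=4^{-n-1}$, $\delta_n=q^3$, and $\delta_{k-1}=\delta_k^2$ for
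$2\le k\le n$. Let $I$ be an uncountable set and $e_0$ a coordinate vector of
$\ell^2(I)$. Put
\begin{align*}
 X=\{z\in\ell^2(I):\norm z=1,\ z\ge0,\ \ip{z}{e_0}\ge\delta_1\}
\end{align*}
and $x=e_0$. Then $X$ is a closed convex subset of the sphere. It is admissible
because $\ip{z}{z'}\ge\delta_1^2$ for all $z,z'\in X$.

Suppose that $z_1,\dots,z_k$ and $e_0,\dots,e_{k-1}$ are known. Since each $z_j$
has countable support, there is a coordinate vector $e_k$ orthogonal to all of
these vectors. Write $v_k=\sum_{i=0}^{k-1}4^ie_i$ for $1\le k\le n+1$. For all
$z\in X$,
\begin{align}\label{eq:v-norm}
 1\le\ip{z}{z+v_k}\le\norm{z+v_k}\le\frac{4^k}2\le\frac1{2q}.
\end{align}
We answer $z_k$ with
\begin{align*}
 u_k=\delta_k(z_k+v_k)+\lambda_ke_k,
\end{align*}
where $\lambda_k>0$ is chosen so that $\norm{u_k}=1$. By~\eqref{eq:v-norm},
this is possible with $\lambda_k\ge3/4$. We have $u_k\in X$ and
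$\delta_k\le\ip{z_k}{u_k}\le\delta_k/(2q)<1/2$. Thus any mapping with
$Tz_k=u_k$ for $k\le n$ satisfies $D(z_k)>\pi/3$ and
\begin{align}\label{eq:b-bounds}
 \delta_k^2\le b(z_k)\le\frac{\delta_k^2}{q^2}\le q^4.
\end{align}
It also satisfies
$\Lambda(x)\le\log\log(16/\delta_1)\le\log(3\cdot4^n)\le3n$, because
$\log(1/\delta_1)=3\cdot2^{n-1}(n+1)\log4$.

If $1\le j<k\le n+1$ and $z\in X$, then, since $z_j$ is orthogonal to $e_i$ for
$i\ge j$,
\begin{align}\label{eq:gain}
 \ip{u_j-z_j}{z+v_k}\ge4^j\lambda_j-\ip{z_j}{z+v_j}\ge\frac{4^j}4\ge1.
\end{align}
Consider the closed convex set
\begin{align*}
 Y=\{y\in X:\ip{u_j-z_j}{y}\ge q\text{ for }1\le j\le n\}.
\end{align*}
By~\eqref{eq:v-norm} and~\eqref{eq:gain}, for each $z\in X$, the point
$w=(z+v_{n+1})/\norm{z+v_{n+1}}$ belongs to $Y$ and satisfies $\ip{z}{w}\ge q$.
Hence $Y$ is nonempty and $\ip{z}{P_Yz}\ge q$. Define $Tz_k=u_k$ for $k\le n$
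and $Tz=P_Yz$ for all other $z\in X$. No $z_j$ lies in $Y$, and so
$\Fix(T)=Y$.

It remains to check~\eqref{eq:psi}. It is trivial for two equal points, and
it holds by Lemma~\ref{lem:resolvent} for two points outside
$\{z_1,\dots,z_n\}$. If $z$ is such a point, then $b(z)\ge q^2$ and $Tz\in Y$,
so that~\eqref{eq:b-bounds} gives
\begin{align*}
 b(z)\psi_{z_j}(Tz)+b(z_j)\psi_z(u_j)\ge q^3-q^4>0.
\end{align*}
Finally, let $j<k\le n$. Since $e_k$ is orthogonal to $u_j$ and $z_j$, it
follows from~\eqref{eq:gain} that $\psi_{z_j}(u_k)\ge\delta_k$.
Using~\eqref{eq:b-bounds} and $\delta_j\le\delta_k^2$, we obtain
\begin{align*}
 b(z_k)\psi_{z_j}(u_k)+b(z_j)\psi_{z_k}(u_j)
 \ge\delta_k^3-\frac{\delta_k^4}{q^2}\ge0.
\end{align*}
Therefore $T$ is vicinal.
\end{proof}

Combining the last three theorems, we can describe the worst case.

\begin{corollary}\label{cor:optimal}
Let $0<\varepsilon<1/2$ and $t\ge3$. Consider all admissible $\CAT(1)$ spaces
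$X$, vicinal mappings $T$ of $X$ into itself, and starting points $x$ with
$\Lambda(x)\le t$. The least number of evaluations with which a deterministic
method is guaranteed to find a point $z$ with $d(z,Tz)\le\varepsilon$ lies
between
\begin{align*}
 \frac15\Bigl(\frac1\varepsilon+t\Bigr)
 \quad\text{and}\quad K\Bigl(\frac1\varepsilon+t\Bigr).
\end{align*}
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. Apply
Theorem~\ref{thm:tree} with $R=1$ and the largest integer $N<1/(2\varepsilon)$.
Then $D(x)\le1/2$, so that $\Lambda(x)\le3$, and at least
$N+1\ge1/(2\varepsilon)$ evaluations are needed. Theorem~\ref{thm:loglog} with
$n=\lfloor t/3\rfloor$ shows that at least $t/3$ evaluations are needed. The
larger of these two numbers is at least $(1/\varepsilon+t)/5$.
\end{proof}

\begin{remark}
Resolvents are firmly vicinal, so Theorem~\ref{thm:tree} shows that firmness
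does not improve the term $R(x)/\varepsilon$. We have proved that the term
$\Lambda(x)$ is necessary only for the class of all vicinal mappings. Whether
it is necessary for firmly vicinal mappings is not decided here.
\end{remark}

We close this section by showing that the inequality~\eqref{eq:firm-fixed},
which compares a point with a fixed point only, cannot
replace~\eqref{eq:vicinal} in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:quasi}
Let $X$ be the closed ball of radius $R\in(0,\pi/4)$ centered at a point $x$ of
an infinite dimensional Hilbert sphere. For every method and every $N\in\N$,
there is a mapping $T$ of $X$ into itself which has a unique fixed point $p$,
satisfies~\eqref{eq:firm-fixed} for all $z\in X$, and has
$d(z_k,Tz_k)\ge\sin R/\sqrt N$ for $1\le k\le N$.
\end{theorem}

\begin{proof}
Put $t=\sin R/\sqrt N$. Given $z_k$, choose a unit vector $e_k$ orthogonal to
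$e_1,\dots,e_{k-1}$ and to $z_1,\dots,z_k$. The set
$Y_k=\{y\in X:\ip{y}{e_k}\ge t\}$ is nonempty, closed, and convex, and we answer
with $Tz_k=P_{Y_k}z_k$. Then $d(z_k,Tz_k)\ge\ip{Tz_k-z_k}{e_k}\ge t$. The point
$p=(\cos R)x+t\sum_{k=1}^Ne_k$ belongs to every $Y_k$ and differs from every
$z_k$. Put $Tz=p$ for $z\notin\{z_1,\dots,z_N\}$. At these
points~\eqref{eq:firm-fixed} is an equality, and at the points $z_k$ it holds
by Lemma~\ref{lem:resolvent}.
\end{proof}

\section{Results in $\CAT(\kappa)$ spaces}\label{sec:kappa}

In this section, we restate the main theorem for an arbitrary positive
curvature bound $\kappa$. Let $(X,d)$ be a $\CAT(\kappa)$ space whose distances
are all less than $\pi/(2\sqrt\kappa)$. Then $(X,\sqrt\kappa\,d)$ is an
admissible $\CAT(1)$ space, and a mapping is $\kappa$-vicinal in the sense
of~\cite[Section~5]{K1} exactly when it is vicinal for the metric
$\sqrt\kappa\,d$. Applying Theorem~\ref{thm:main} to this metric gives the
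following.

\begin{corollary}\label{cor:kappa}
Let $\kappa>0$, let $X$ be a $\CAT(\kappa)$ space whose distances are all less
than $\pi/(2\sqrt\kappa)$, and let $T$ be a $\kappa$-vicinal mapping of $X$ into
itself. For all $x\in X$ and $\varepsilon>0$, the procedure of
Theorem~\ref{thm:main}, carried out in $(X,\sqrt\kappa\,d)$, finds a point $z$
with $d(z,Tz)\le\varepsilon$ after at most
\begin{align*}
 K\left(\frac{\min\{\kappa^{-1/2},\dist(x,\Fix(T))\}}{\varepsilon}
 +\log\log\frac{16}{\cos\bigl(\sqrt\kappa\,d(x,Tx)\bigr)}\right)
\end{align*}
evaluations of $T$. Here $\dist(x,\emptyset)=\infty$, and $K$ does not depend on
$\kappa$.
\end{corollary}

\end{document}
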